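# An Order Condition for Spectral Alignment in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonparametric instrumental variable regression commonly assume that the structural function is aligned with the leading singular functions of the conditional expectation operator. We determine when this assumption is true for a typical first stage, such as a smooth joint density perturbed by an arbitrarily small Matérn field. Almost surely, the answer is given by an order condition. With more instruments than treatments, the classical link condition holds and smooth linear functionals are root-$n$ estimable. With equally many, the model is identified, but every prespecified nonconstant function has source exponent below $1$. In the isotropic case the exponent of every such smooth function is exactly $1/2$. No prespecified functional beyond the mean is then root-$n$ estimable. With fewer instruments, spectral estimators are inconsistent, although a sufficiently smooth structural function can still be estimated. In all three cases we find the exact rate exponents of oracle spectral features and of the minimax risk.

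## 1 Introduction

We consider the nonparametric instrumental variable (NPIV) model [19]
$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0, \tag{1}$$
with a treatment $X$ of dimension $d_x$ and an instrument $Z$ of dimension $d_z$. The structural function solves $\mathcal Th_0=\mathbb E[Y\mid Z]$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$.

Spectral methods [21] expand $h_0$ in the leading singular functions of $\mathcal T$. Meunier et al. [17] showed that their error is governed by the decay of the singular values and by *spectral alignment*, the accuracy of this expansion. They call a problem good, bad or ugly according to these two quantities, and they measure alignment by the source condition $h_0\in\mathcal R((\mathcal T^*\mathcal T)^{r/2})$.

Alignment relates two objects with different origins. In an Engel curve study [5], $h_0$ describes household preferences, whereas $\mathcal T$ describes how total expenditure varies with earnings. Both may be smooth, but neither was designed to fit the other. This leads to our question: ***if the structural function is not tailored to the first stage, how well aligned is it?***

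We draw the joint density of $(X,Z)$ from a smoothness prior, independently of $h_0$. With probability one, the outcome is as follows.

1. If $d_z>d_x$, alignment is equivalent to smoothness up to a finite order greater than $1$.
2. If $d_z=d_x$, the operator is injective, but alignment stops at an explicit order in $(0,1)$, however smooth $h_0$ is.
3. If $d_z<d_x$, then $h_0$ has a nonzero component orthogonal to all the singular functions.

**Overview of contributions.**

- We compute the almost sure source exponent of every fixed function (Theorem 2). The main tool is a link condition between shifted Sobolev spaces, which passes from $\mathcal T$ to $\mathcal T^*$ at a critical index $s_*$ (Theorem 1).
- We find the rate exponents of oracle spectral features and of the minimax risk (Theorems 3 and 4). For $d_z\ge d_x$, they agree on a Sobolev ball of order $s$ if and only if $s\le s_*$. In the isotropic case with $d_z=d_x$, spectral features never reach the rate $n^{-1/6}$, while a fixed sieve approaches $n^{-1/2}$ as $s$ grows.
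- We show that a fixed smooth linear functional is root-$n$ estimable if and only if $d_z>d_x$, and we find its slower rate when $d_z=d_x$ (Theorem 5).

**Related work.** Source conditions and link conditions are standard hypotheses in NPIV [8, 10, 14], including in recent work [3, 15]. The condition $r\ge1$ is assumed for $h_0$ in [4]. For the representer of a functional, it is necessary for root-$n$ estimation [20]. Outcome-aware features [18] were designed to cope with misalignment. These works take the degree of alignment as given, and our aim is to derive it.

The closest results concern generic identification. Andrews [1] and Chen, Chernozhukov, Lee and Newey [6] show that $\mathcal T$ is generically injective. The construction in [6] randomizes singular values in preselected bases, and its authors point out that it does not determine the strength of identification. Here the singular functions are random too, and that strength is what we compute.

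Hinrichs et al. [16] study recovery in ellipsoids from noiseless i.i.d. Gaussian measurements. Our bias bound in Theorem 4 adapts their least squares argument. The critical index has no counterpart there, since it comes from a variance profile that couples rows and columns.

**Structure of the paper.** Section 2 sets up the model. Section 3 determines spectral alignment. Sections 4 and 5 treat estimation of $h_0$ and of its functionals. Section 6 gives an example and discusses scope. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

**Function spaces and operators.** The marginals $\pi_X,\pi_Z$ are fixed, and $p$ is the density of $(X,Z)$ with respect to $\pi_X\otimes\pi_Z$. The operator $\mathcal T$ preserves constants and $\mathbb E h_0(X)=\mathbb EY$, so we work throughout on the mean-zero spaces $L_2^0(X)$ and $L_2^0(Z)$.

We write $\|\cdot\|$ for $L_2$ and operator norms, $\mathcal R$ for ranges, and $\hat{\mathbb E}_n$ for the average over $n$ i.i.d. observations. The singular value decomposition is $\mathcal T=\sum_i\sigma_i\,u_i\otimes v_i$ with $\sigma_1\ge\sigma_2\ge\dots>0$. The projection onto the orthogonal complement of $v_1,\dots,v_d$ is $\Pi_d^\perp$.

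**Smoothness.** We measure smoothness in fixed bases.

**Assumption 1.** There are orthonormal bases $(\varphi_j)$ of $L_2^0(X)$ and $(\psi_i)$ of $L_2^0(Z)$, with nondecreasing frequencies $b_j\ge1$ and $a_i\ge1$, such that as $R\to\infty$,
$$\#\{j:b_j\le R\}\sim V_xR^{d_x},\qquad \#\{i:a_i\le R\}\sim V_zR^{d_z}.$$

Here $V_x,V_z,d_x,d_z>0$. For Fourier bases, $d_x$ and $d_z$ are the usual dimensions, but they need not be integers. For $t\in\mathbb R$, the space $H^t$ has norm $\|f\|_t^2=\sum_jb_j^{2t}f_j^2$, where $f_j$ are the coefficients of $f$. We use the same notation for functions of $Z$, with $a_i$ in place of $b_j$.

**Alignment.** The smoothness and the source exponent of $h$ are
$$s(h)=\sup\{s\ge0:h\in H^s\},\qquad r(h)=\sup\{r\ge0:h\in\mathcal R((\mathcal T^*\mathcal T)^{r/2})\}.$$
When $\sigma_d$ is of the order of a negative power of $d$, dyadic summation gives
$$r(h)=\sup\{r\ge 0:\|\Pi_d^\perp h\|=O(\sigma_d^r)\}. \tag{2}$$

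### 2.2 A typical conditional expectation operator

The matrix of $\mathcal T$ has entries $\mathcal T_{ij}=\mathbb E[\psi_i(Z)\varphi_j(X)]$, which are the coefficients of $p-1$.

**Assumption 2.** The density $p$ is random and almost surely bounded. The law of $(\mathcal T_{ij})$ is absolutely continuous with respect to that of independent $\mathcal N(0,S(a_i,b_j))$ variables. The function $S$ is continuous and positive on $[0,\infty)^2\setminus\{0\}$, and homogeneous of degree $-2\gamma$, where $2\gamma>d_x+d_z$.

**Example (Matérn perturbations).** Take uniform marginals on tori and real Fourier bases. Give integer frequency vectors $\xi,\zeta$ the weights $b^2=1+\ell_x^2|\xi|^2$ and $a^2=1+\ell_z^2|\zeta|^2$. Let $S(a,b)=\varepsilon^2(a^2+b^2)^{-\gamma}$. For independent standard Gaussians $g_{ij}$,
$$F(x,z)=\sum_{i,j}S(a_i,b_j)^{1/2}g_{ij}\,\psi_i(z)\varphi_j(x)$$
is a continuous periodic Matérn field with its marginal means removed.

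Let $p_0$ be any positive density with uniform marginals and Sobolev regularity $\gamma$. The event $p_0+F>0$ has positive probability. Conditionally on it, $p=p_0+F$ satisfies Assumption 2 by the Cameron–Martin theorem. This holds for every $\varepsilon>0$.

**Conventions.** The density $p$ is drawn once, and risks are computed conditionally on it. Constants in $\lesssim$ and $\asymp$ may depend on $p$. A *fixed* function is a nonrandom one, and exceptional null sets may depend on it. By Fubini's theorem, statements about fixed functions also cover functions drawn independently of $p$.

**Two indices.** The order of smoothing of $\mathcal T$ will be
$$\kappa=\gamma-\tfrac12\max(d_x,d_z).$$
Set
$$\mathsf C(t)=V_zd_z\int_0^\infty a^{2(\gamma-t)-1}S(a,1)\,da,\qquad \mathsf R(t)=V_xd_x\int_0^\infty b^{2t+d_x-1}S(1,b)\,db.$$
If $d_x=d_z$, both are finite for $t\in(0,\kappa)$. Substituting $b=1/a$ shows that $\mathsf C(t)/\mathsf R(t)$ is then $V_z/V_x$ times the mean of $a^{d_x}$ under the density proportional to $a^{2(\kappa-t)-1}S(a,1)$. This ratio is continuous and decreases strictly from $\infty$ to $0$ on $(0,\kappa)$.

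**Definition 1.** The *critical index* is
$$s_*=\begin{cases}\gamma-d_x/2,& d_z>d_x,\\ \text{the root of }\mathsf C(t)=\mathsf R(t)\text{ in }(0,\kappa),& d_z=d_x,\\ (d_z-d_x)/2,& d_z<d_x.\end{cases}$$

The three cases have $s_*>\kappa$, $0<s_*<\kappa$ and $s_*<0$, respectively. We call the model *symmetric* if $d_x=d_z$, $V_x=V_z$ and $S(a,b)=S(b,a)$, as for an isotropic Matérn field. In that case $s_*=\kappa/2$.

## 3 Spectral alignment of a typical operator

### 3.1 Link conditions

The classical link condition [8] reads $\|\mathcal Tf\|\asymp\|f\|_{-\kappa}$. It is the case $t=\kappa$ of the first estimate below.

**Theorem 1 (Shifted link conditions).** *Let Assumptions 1 and 2 hold and fix $t\in\mathbb R$. Almost surely:*

*(i) If $0<t<s_*$, then $\|\mathcal Tf\|_{\kappa-t}\asymp\|f\|_{-t}$ for all $f\in H^{-t}$.*

*(ii) If $s_*<t<\kappa$, then $\|\mathcal T^*w\|_t\asymp\|w\|_{t-\kappa}$ for all $w\in H^{t-\kappa}$. Moreover, any fixed $h\ne0$ almost surely lies outside the closed subspace $\mathcal T^*(H^{t-\kappa})$ of $H^t$.*

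The operators are extended by continuity where necessary. When $d_x=d_z$, rescaling $\mathcal T$ by the Sobolev weights gives a matrix whose columns have squared length about $\mathsf C(t)$ and whose rows have squared length about $\mathsf R(t)$. It behaves like a tall Gaussian matrix for $t<s_*$ and like a wide one for $t>s_*$. In the wide case $\mathcal T$ annihilates some elements of $H^{-t}$. A well-aligned function must be orthogonal to all of them, and a fixed function almost surely is not.

### 3.2 The order condition

**Theorem 2 (Exact alignment).** *Let Assumptions 1 and 2 hold and fix $0\neq h\in L_2^0(X)$. Almost surely,*
$$\sigma_d\asymp d^{-\kappa/\min(d_x,d_z)}\qquad\text{and}\qquad r(h)=\frac{\big(\min\{s(h),s_*\}\big)_+}{\kappa}.$$
*In addition, almost surely:*

*(a) If $d_z>d_x$, then $\|\mathcal Tf\|\asymp\|f\|_{-\kappa}$, and $\mathcal R((\mathcal T^*\mathcal T)^{r/2})=H^{r\kappa}$ for $0\le r<s_*/\kappa$.*

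*(b) If $d_z=d_x$, then $\mathcal T$ is injective but $h\notin\mathcal R(\mathcal T^*)$. In a symmetric model, $r(h)=1/2$ whenever $s(h)\ge\kappa/2$.*

*(c) If $d_z<d_x$, then $\mathcal T$ is not injective and $\lim_{d\to\infty}\|\Pi_d^\perp h\|>0$.*

**Relation to the good, the bad and the ugly.** The ugly regime of [17] is typical when there are too few instruments. Strong alignment is typical for smooth functions when there are extra instruments. The common design $d_z=d_x$ has an obstruction of its own: alignment is capped below order $1$ whether the singular values decay slowly or quickly.

An inequality $\|\mathcal Tf\|\gtrsim|\langle h,f\rangle|$ for all $f$ is equivalent to $h\in\mathcal R(\mathcal T^*)$. Hence, when $d_z\le d_x$, the lower link condition $\|\mathcal Tf\|^2\ge\sum_j\lambda_j\langle f,e_j\rangle^2$ fails almost surely in any fixed basis $(e_j)$, for all positive weights $\lambda_j$.

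## 4 Convergence rates

For $s>0$, let $\mathcal P_s$ be the set of laws satisfying (1) with the realized density $p$, with $\|h_0\|_s\le1$ and $\mathbb E[U^2\mid Z]\le2$. Risk means root mean squared error. The *exponent* of a sequence $R_n$ is $\sup\{\rho:R_n=O(n^{-\rho})\}$. Estimators may use $p$ unless stated otherwise, so our lower bounds also apply to those that do not.

### 4.1 Convergence rates with spectral features

With exact spectral features and an exact first stage, two-stage least squares (2SLS) is the case $c_i=\mathbf 1\{i\le d\}$ of
$$\hat h=\sum_ic_i\,\sigma_i^{-1}\,\hat{\mathbb E}_n[Yu_i(Z)]\,v_i,\qquad 1\ge c_1\ge c_2\ge\dots\ge0. \tag{3}$$
This family also contains Tikhonov regularization and its iterates. The weights may depend on $n$ and $p$, but not on the sample.

**Theorem 3 (Spectral features).** *Let Assumptions 1 and 2 hold and fix $s>0$. Almost surely, the best exponent of the worst-case $L_2$ risk of (3) over $\mathcal P_s$ is*
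$$\rho_{\rm spec}(s)=\frac{\bar s}{2\bar s+2\kappa+d_x},\qquad \bar s=\big(\min\{s,s_*\}\big)_+ .$$
*For every fixed $h_0\neq0$ with independent standard Gaussian $U$, the exponent is almost surely at most $\rho_{\rm spec}(s(h_0))$, even if the weights depend on $h_0$.*

In a symmetric model, $\rho_{\rm spec}\le\kappa/(6\kappa+2d_x)<1/6$. This applies even when $h_0$ is a single basis function.

### 4.2 Minimax rates

**Theorem 4 (Minimax exponent).** *Let Assumptions 1 and 2 hold and fix $s>0$. Almost surely, the minimax $L_2$ risk over $\mathcal P_s$ has exponent $0$ if $2s\le d_x-d_z$. Otherwise its exponent is*
$$\rho_{\rm opt}(s)=\frac{s}{2s+d_x+q(2\gamma-d_z)},\qquad q=\max\Big\{1,\ \frac{d_x}{d_z},\ \frac{2s}{2s+d_z-d_x}\Big\}.$$
*Suppose also that the bases are uniformly bounded, and that either $d_z=d_x$, or $d_z<d_x$ and $s\ge d_x/2$. Then a sieve estimator in these bases, which does not use $p$, has error $O_p(n^{-\rho_{\rm opt}}\log n)$ uniformly over $\mathcal P_s$.*

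For $d_z\ge d_x$ we obtain $\rho_{\rm opt}=s/(2s+2\kappa+d_x)$, the classical exponent of [7, 8, 14]. The classical exponent therefore survives at $d_z=d_x$, although the link condition fails there. Spectral features attain it if and only if $s\le s_*$.

For $d_z<d_x$, each missing instrument can be compensated for by half a derivative of $h_0$. Spectral features cannot use this information at all.

## 5 Estimating linear functionals

Fourier coefficients, weighted average derivatives and effects of prespecified policies have the form $\langle\mu,h_0\rangle$ with $\mu$ fixed. Let $R_n(\mu)$ be the minimax risk for this quantity over $\mathcal P_s$.

**Theorem 5 (Root-$n$ estimation needs an extra instrument).** *Let Assumptions 1 and 2 hold, and fix $s>0$ and $0\ne\mu\in L_2^0(X)$. Almost surely:*

*(a) If $d_z>d_x$, then $R_n(\mu)=O(n^{-1/2})$ if and only if $\mu\in H^\kappa$.*

*(b) If $d_z\le d_x$, then $\sqrt n\,R_n(\mu)\to\infty$.*

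*(c) If $d_z=d_x$ and $s(\mu)>s_*$, then $R_n(\mu)$ has exponent $\dfrac{s+s_*}{2(s+\kappa)}<\dfrac12$.*

## 6 An example, and the scope of the results

Take scalar $X$ and $Z$, an isotropic Matérn perturbation with $\gamma=5/2$, and $s=3$. Compare this with the model having a second instrument and the same $\gamma$. Discarding the second instrument gives back a model of the first kind.

| | One instrument | Two instruments |
|---|---|---|
| Singular values $\sigma_d$ | $d^{-2}$ | $d^{-3/2}$ |
| Source exponent of a smooth function | $1/2$ | $4/3$ |
| Exponent of spectral features | $1/7$ | $1/4$ |
| Minimax exponent | $3/11$ | $3/10$ |
| Exponent for a smooth functional | $2/5$ | $1/2$ |

The word "typical" refers to Assumption 2. Exact structure can restore alignment: a pure convolution operator, for instance, is diagonal in the Fourier basis. For a smooth positive convolution kernel, Theorem 2 shows that an arbitrarily small perturbation brings the cap back.

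We do not cover exponentially decaying singular values or covariates shared by $X$ and $Z$. Theorem 3 concerns the exact features targeted by the contrastive loss, and a trained network may depart from them through its own smoothness bias.

## Appendix A. Background on Gaussian Matrices

By absolute continuity, almost sure statements about the matrix $(\mathcal T_{ij})$ may be proved under the Gaussian law of Assumption 2, and we do so. Note that $S(a,b)\asymp\max(a,b)^{-2\gamma}$.

For $k,l\ge0$, let $P_l$ project onto the coordinates with $2^l\le b_j<2^{l+1}$, and $Q_k$ onto those with $2^k\le a_i<2^{k+1}$. For large indices their ranks are of order $2^{ld_x}$ and $2^{kd_z}$. We write $P_{<l}$, $P_{\ge l}$ and $Q_{<k}$ for the corresponding sums.

**Lemma 1.** *Let $G$ have at most $M$ columns and independent centered Gaussian entries with $\operatorname{Var}G_{ij}\le\lambda_i^2$, where $\lambda\in\ell_2$. With probability at least $1-2e^{-M}$,*
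$$\|G^*G-\mathbb EG^*G\|\le C\big(\|\lambda\|_{\ell_2}\|\lambda\|_{\ell_\infty}\sqrt M+\|\lambda\|_{\ell_\infty}^2M\big).$$
*On this event, $\|G\|\le C(\|\lambda\|_{\ell_2}+\|\lambda\|_{\ell_\infty}\sqrt M)$. The constants are absolute.*

*Proof.* For unit $f$, $\|Gf\|^2$ is a sum of independent $\chi^2_1$ variables with weights at most $\lambda_i^2$. Apply Bernstein's inequality and a union bound over a $1/4$-net of size at most $9^M$. The second claim uses $\|\mathbb EG^*G\|\le\|\lambda\|_{\ell_2}^2$. ∎

**Lemma 2.** *Almost surely, for all $k,l\geq 0$,*
$$\|Q_k\mathcal TP_l\|\lesssim2^{-\gamma\max(k,l)}\big(2^{kd_z/2}+2^{ld_x/2}\big), \tag{4}$$
$$\|\mathcal TP_l\|\lesssim2^{-\kappa l},\qquad\|Q_k\mathcal T\|\lesssim2^{-\kappa k}. \tag{5}$$
*There is a finite $k_0$ such that, whenever $k\ge\max(1,d_x/d_z)\,l+k_0$,*
$$\|Q_k\mathcal Tf\|\gtrsim2^{-k(\gamma-d_z/2)}\|f\|\quad\text{for all }f\in\mathcal R(P_{<l}). \tag{6}$$
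*If $d_z>d_x$, then $\mathcal T^*\mathcal T=\Lambda+N$, where $\Lambda$ is diagonal, $\Lambda_{jj}\asymp b_j^{-2\kappa}$, and*
$$\|P_lNP_m\|\lesssim2^{-s_*l-\kappa m}\quad\text{for }l\ge m. \tag{7}$$

*Proof.* Each failure probability below is summable, so the Borel–Cantelli lemma applies.

For (4), use Lemma 1 with $\lambda_i=C2^{-\gamma\max(k,l)}$ on the rows of the block and $M\asymp2^{kd_z}+2^{ld_x}$.

For the first bound in (5), take $\lambda_i=C\max(a_i,2^l)^{-\gamma}$ and $M\asymp2^{ld_x}$. Then $\|\lambda\|_{\ell_2}\lesssim2^{-l(\gamma-d_z/2)}$. The second bound follows by exchanging $X$ and $Z$.

For (6), let $G=Q_k\mathcal TP_{<l}$. For large $k$ we have $\mathbb EG^*G\succeq c2^{k(d_z-2\gamma)}I$ on $\mathcal R(P_{<l})$. Take $M=\lceil\eta2^{kd_z}\rceil$, with $\eta$ so small that the deviation in Lemma 1 is at most half of this. For large $k_0$, the matrix $G$ has at most $M$ columns.

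For (7), put $\Lambda_{jj}=\sum_iS(a_i,b_j)\asymp b_j^{d_z-2\gamma}$. The case $l=m$ is Lemma 1 with the choices made for (5). If $l>m$, condition on $\mathcal TP_m$. For unit $f,f'$, the variable $\langle\mathcal TP_lf,\mathcal TP_mf'\rangle$ is then centered Gaussian with standard deviation $\lesssim2^{-\gamma l}\|\mathcal TP_m\|$. A union bound over two $1/4$-nets gives
$$\|P_lNP_m\|\lesssim2^{-\gamma l+ld_x/2}\|\mathcal TP_m\|$$
with probability at least $1-\exp(-2^{ld_x})$. Now use (5). ∎

The next bound is of a type known for inhomogeneous matrices [2]. We prove the version we need from Gordon's inequality [13], in the following form. Let $A_{f,v}$ and $B_{f,v}$ be continuous centered Gaussian processes on a product of compact sets. If $\mathbb EA_{f,v}A_{f',v'}\ge\mathbb EB_{f,v}B_{f',v'}$ for all indices, with equality when $f=f'$, then $\mathbb E\min_f\max_vA\ge\mathbb E\min_f\max_vB$.

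**Lemma 3.** *Let $G$ have blocks $c_{\alpha\beta}G_{\alpha\beta}$, where $0\le c_{\alpha\beta}\le c_*$ and the $G_{\alpha\beta}$ are independent standard Gaussian $n_\alpha\times m_\beta$ matrices. Put*
$$\mathsf c=\min_\beta\sum_\alpha n_\alpha c_{\alpha\beta}^2,\qquad\mathsf r=\max_\alpha\sum_\beta m_\beta c_{\alpha\beta}^2.$$
*For $x>0$, with probability at least $1-e^{-x^2/(2c_*^2)}$,*
$$\min_{\|f\|=1}\|Gf\|\ge\sqrt{\mathsf c}-\sqrt{\mathsf r}-Cc_*-x,$$
*where $C$ depends only on the number of blocks.*

*Proof.* For unit vectors $f=(f_\beta)$ and $v=(v_\alpha)$, define
$$A_{f,v}=\langle v,Gf\rangle+\sum_{\alpha,\beta}c_{\alpha\beta}\xi_{\alpha\beta}\|v_\alpha\|\|f_\beta\|,$$
$$B_{f,v}=\sum_{\alpha,\beta}c_{\alpha\beta}\|f_\beta\|\langle g_{\alpha\beta},v_\alpha\rangle+\sum_{\alpha,\beta}c_{\alpha\beta}\|v_\alpha\|\langle g'_{\alpha\beta},f_\beta\rangle,$$
with independent standard Gaussian scalars $\xi$ and vectors $g,g'$. The covariance of $A$ minus that of $B$ is
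$$\sum_{\alpha,\beta}c_{\alpha\beta}^2\big(\|v_\alpha\|\|v'_\alpha\|-\langle v_\alpha,v'_\alpha\rangle\big)\big(\|f_\beta\|\|f'_\beta\|-\langle f_\beta,f'_\beta\rangle\big).$$
This is nonnegative and vanishes when $f=f'$. Hence $\mathbb E\min_f\|Gf\|\ge\mathbb E\min_f\max_vB-Cc_*$.

Let $\Gamma_\alpha$ be the matrix with columns $(g_{\alpha\beta})_\beta$. Standard bounds on extreme singular values [22] give
$$\big|\|\Gamma_\alpha y\|-\sqrt{n_\alpha}\|y\|\big|\le\delta\|y\|\quad\text{for all }\alpha,y,\qquad\mathbb E\delta\le C.$$
Put $y_\alpha=(c_{\alpha\beta}\|f_\beta\|)_\beta$. The maximum over $v$ of the first sum in $B$ is
$$\Big(\sum_\alpha\|\Gamma_\alpha y_\alpha\|^2\Big)^{1/2}\ge\Big(\sum_{\alpha,\beta}n_\alpha c_{\alpha\beta}^2\|f_\beta\|^2\Big)^{1/2}-C\delta c_*\ge\sqrt{\mathsf c}-C\delta c_*.$$
The same computation with rows and columns exchanged bounds the absolute value of the second sum by $\sqrt{\mathsf r}+C\delta'c_*$, uniformly in $f,v$, with $\mathbb E\delta'\le C$. This bounds the expectation. Finally, $\min_f\|Gf\|$ is $c_*$-Lipschitz in the standard Gaussian entries, so Gaussian concentration applies. ∎

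## Appendix B. Proofs

### B.1 Proofs of Section 3

**Proof of Theorem 1.** It suffices to prove the following claim.

*Let $d_z\ge d_x$, $0<t<s_*$ and $W_{ij}=a_i^{\kappa-t}\mathcal T_{ij}b_j^t$. Fix $0\ne y\in\ell_2$. Almost surely, $W$ is bounded and bounded below on $\ell_2$, and $y\notin\mathcal R(W)$.*

Part (i) is immediate from the claim. The interval in (ii) is nonempty only if $d_z\le d_x$, and exchanging $X$ and $Z$ then changes the critical index to $\kappa-s_*$. For unequal dimensions this follows from Definition 1. For equal dimensions, the exchange turns $(\mathsf C(t),\mathsf R(t))$ into $(\mathsf R(\kappa-t),\mathsf C(\kappa-t))$. So (ii) is the claim for $\mathcal T^*$, with $\kappa-t$ in place of $t$.

Let $W'$ be $W$ with rows $i=2,4,8,\dots$ deleted. These rows are reserved for Step 4.

*Step 1: decay between scales.* By (4), $\|Q_kWP_l\|$ is $\lesssim2^{-t(k-l)}$ for $k\ge l$, and $\lesssim2^{-(\gamma-d_x/2-t)(l-k)}$ for $l>k$. Since $0<t<s_*\le\gamma-d_x/2$, there is $\eta>0$ with $\|Q_kWP_l\|\lesssim2^{-\eta|k-l|}$. Young's inequality shows that $W$ is bounded. Summing over $k$ also gives
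$$\|P_lW'^*W'P_{l'}\|\lesssim2^{-\eta|l-l'|/2}. \tag{8}$$

*Step 2: a window of scales.* Put $c_0=\sqrt{\mathsf C(t)}$ if $d_z>d_x$, and $c_0=\sqrt{\mathsf C(t)}-\sqrt{\mathsf R(t)}$ if $d_z=d_x$. In both cases $c_0>0$. We show that for each integer $L\geq1$, almost surely for all large $m$,
$$\|W'f\|\ge\tfrac12c_0\|f\|\quad\text{for all }f\in\mathcal R(P_m+\dots+P_{m+L-1}). \tag{9}$$

Keep only the rows with $1/K\le2^{-m}a_i<K$, which can only decrease the left side. The standard deviation of $W_{ij}$ is
$$2^{-md_z/2}\,\Omega(2^{-m}a_i,2^{-m}b_j),\qquad\Omega(a,b)=a^{\kappa-t}b^tS(a,b)^{1/2},$$
because $\Omega$ is homogeneous of degree $-d_z/2$.

The deleted rows have density zero. By Assumption 1, the variances in the column at $b=2^{-m}b_j$ therefore sum to
$$V_zd_z\int_{1/K}^K\Omega(a,b)^2a^{d_z-1}da+o(1)$$
as $m\to\infty$, uniformly in $b\in[1,2^L]$. By homogeneity, the integral term tends to $\mathsf C(t)$ as $K\to\infty$, again uniformly. The variances in the row at $a=2^{-m}a_i$ sum to
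$$2^{m(d_x-d_z)}\Big(V_xd_x\int_1^{2^L}\Omega(a,b)^2b^{d_x-1}db+o(1)\Big),$$
uniformly in $a\in[1/K,K]$. This tends to zero if $d_z>d_x$, and is at most $\mathsf R(t)+o(1)$ if $d_z=d_x$. Fix $K$ so that, for large $m$, the square root of the smallest column sum exceeds that of the largest row sum by at least $3c_0/4$.

Now approximate $\Omega$ on $[1/K,K]\times[1,2^L]$ within $\epsilon$ by a function that is constant on the cells of a finite grid, and keep the same Gaussian variables. The row and column sums change by $O_{K,L}(\epsilon)$. The matrix has $O_{K,L}(2^{md_z})$ rows and columns, so by Lemma 1 it also changes by $O_{K,L}(\epsilon)$ in norm, for all large $m$ almost surely. Apply Lemma 3 to the block matrix, with $c_*\lesssim2^{-md_z/2}$ and $x=\epsilon$. For small $\epsilon$, the Borel–Cantelli lemma gives (9).

*Step 3: joining the windows.* We average over windows, as in the IMS localization formula [9]. Work on the event where (9) holds eventually for every $L$. Put $f^{(m)}=\sum_{l=m}^{m+L-1}P_lf$. If $f$ is supported on sufficiently high scales, then $\sum_m\|f^{(m)}\|^2=L\|f\|^2$, and (9) gives
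$$\frac{c_0^2}4\|f\|^2\le\frac1L\sum_m\|W'f^{(m)}\|^2=\sum_{l,l'}\Big(1-\frac{|l-l'|}L\Big)_+\langle W'P_lf,W'P_{l'}f\rangle.$$
By (8), the right side is at most $\|W'f\|^2+(C/L)\|f\|^2$, with $C$ independent of $L$. Take $L\ge8C/c_0^2$. Then $W'$ and $W$ are bounded below on a closed subspace of finite codimension. Both therefore have closed range and finite-dimensional null space.

*Step 4: the reserved rows.* Let $y'$ be $y$ with the reserved coordinates deleted. The space
$$\{(f,c)\in\ell_2\times\mathbb R:W'f=cy'\}$$
is finite-dimensional. Reveal the reserved rows one at a time, each time imposing the equation $(Wf)_i=cy_i$.

Suppose the current solution space contains a pair with $f\ne0$. Given the rows revealed so far, $(Wf)_i$ is a nondegenerate Gaussian variable for the next row $i$. That pair almost surely violates the new equation, so the dimension drops. This can happen only finitely often. Hence $Wf=cy$ forces $f=0$.

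Taking $c=0$ shows that $W$ is injective, and so it is bounded below by Step 3. Taking $c=1$ shows that $y\notin\mathcal R(W)$. ∎

From now on, Theorem 1 is used only at rational $t$ and at $t=\kappa$, so a single null set suffices.

**Proof of Theorem 2.**

*Singular values.* By symmetry, assume $d_z\ge d_x$. Then (5) gives $\|\mathcal TP_{\ge l}\|\lesssim2^{-\kappa l}$, and (6) gives $\|\mathcal Tf\|\gtrsim2^{-\kappa l}\|f\|$ on $\mathcal R(P_{<l})$. The min–max principle yields $\sigma_d\asymp d^{-\kappa/d_x}$.

*Case (c).* Apply Theorem 1(ii) with $t=0$. The subspace $\mathcal T^*(H^{-\kappa})$ is closed in $L_2^0(X)$, contains every $v_i$, and does not contain $h$. This proves (c) and $r(h)=0$.

*Case (b), lower bound on $r(h)$.* Let $0<t<s_*$. Theorem 1(i) shows that $\mathcal T$ is injective. By duality, every $g\in H^t$ equals $\mathcal T^*w$ for some $w$ with $\|w\|_{t-\kappa}\lesssim\|g\|_t$. By (5),
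$$\|\Pi_d^\perp g\|\le\sigma_d\|Q_{<k}w\|+\sum_{m\ge k}\|Q_m\mathcal T\|\,\|Q_mw\|\lesssim\big(\sigma_d2^{k(\kappa-t)}+2^{-kt}\big)\|g\|_t.$$
Choosing $2^{-k\kappa}\asymp\sigma_d$ gives
$$\|\Pi_d^\perp g\|\lesssim\sigma_d^{t/\kappa}\|g\|_t. \tag{10}$$
By (2), $\kappa r(h)\ge\min\{s(h),s_*\}$.

*Case (b), upper bound on $r(h)$.* Suppose $h\in\mathcal R((\mathcal T^*\mathcal T)^{r/2})$ with $0<r\le1$. Let $h^{(m)}$ be its component on the $v_i$ with $2^{-(m+1)\kappa}<\sigma_i/\sigma_1\le2^{-m\kappa}$. Then $h^{(m)}=\mathcal T^*w^{(m)}$, where
$$\|h^{(m)}\|\lesssim2^{-m\kappa r},\qquad\|w^{(m)}\|\lesssim2^{m\kappa(1-r)}.$$
By (5), $\|P_lh^{(m)}\|\lesssim2^{-m\kappa r}\min\{1,2^{\kappa(m-l)}\}$. For $0<t<\kappa r$, summing over $l$ gives $\|h^{(m)}\|_t\lesssim2^{-m(\kappa r-t)}$.

Thus $\sum_mh^{(m)}$ converges to $h$ in $H^t$, and $\kappa r\le s(h)$. Moreover, $h$ lies in the $H^t$-closure of $\mathcal R(\mathcal T^*)$. If $\kappa r>s_*$, choosing $t\in(s_*,\kappa r)$ contradicts Theorem 1(ii). Hence $\kappa r\le\min\{s(h),s_*\}$. This excludes $r=1$, and therefore all larger $r$.

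*Case (a), the source spaces.* The link condition is Theorem 1(i) at $t=\kappa$. For $r\in\mathbb R$, let $\mathcal K^r$ be the completion of $\operatorname{span}(v_i)$ in the norm $(\sum_i\sigma_i^{-2r}\langle f,v_i\rangle^2)^{1/2}$. The link condition says $\mathcal K^{-1}=H^{-\kappa}$. Interpolation (the Heinz inequality [12]) and duality give $\mathcal K^r=H^{r\kappa}$ for $|r|\le1$, with equivalent norms.

Let $\kappa\le t<s_*$. By (7) and the symmetry of $N$,
$$2^{lt}\,\|P_lNP_m\|\,2^{m(2\kappa-t)}\lesssim2^{-(s_*-t)\max(l,m)}\quad\text{for all }l,m.$$
These bounds are summable, so $N:H^{t-2\kappa}\to H^t$ is compact. Since $\Lambda$ is an isomorphism between these spaces, $\mathcal T^*\mathcal T$ is Fredholm of index zero. It is injective because $H^{t-2\kappa}\subset\mathcal K^{-1}$, so it is an isomorphism.

The operator $\mathcal T^*\mathcal T$ is also an isomorphism from $\mathcal K^{r-2}$ to $\mathcal K^r$. Induction in steps of $2$ gives $\mathcal K^r=H^{r\kappa}$ for $-1\le r<s_*/\kappa$. In particular, (10) holds in this case too.

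*Case (a), the cap.* It remains to show that $h\notin\mathcal K^{t/\kappa}$ almost surely, for each rational $t\in(s_*,s_*+\kappa)$. Choose $\epsilon\in(0,1)$ with $t-\epsilon(t-\kappa)>s_*+\epsilon$. Put $l'=\lfloor(1-\epsilon)l\rfloor$ and $\delta_l=2^{-l(s_*+\epsilon)}$.

For a fixed row index $i$, take a $\delta_l$-net inside
$$\mathcal Y_{l,i}=\{y\in\mathcal R(\mathcal TP_{<l'}):\|y\|\le l,\ |y_i|\ge1/l\}.$$
The net can be chosen independently of $\mathcal TP_l$, with at most $\exp(Cl2^{(1-\epsilon)ld_x})$ points.

Condition on $\mathcal TP_{<l'}$. For each net point $y$, the $M\asymp2^{ld_x}$ coordinates of $P_l\mathcal T^*y$ are independent Gaussians with standard deviations $\gtrsim2^{-\gamma l}/l$. A ball of radius $2\delta_l$ in $\mathbb R^M$ has volume at most $(C\delta_l/\sqrt M)^M$. Since $s_*=\gamma-d_x/2$,
$$\mathbb P\big(\|P_l(h-\mathcal T^*y)\|\le2\delta_l\big)\le(Cl2^{-\epsilon l})^M.$$
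The union bound over the net is summable in $l$, and $\|\mathcal TP_l\|\le1$ for large $l$. So almost surely, for every $i$ and all large $l$,
$$\|P_l(h-\mathcal T^*y)\|>\delta_l\quad\text{for all }y\in\mathcal Y_{l,i}. \tag{11}$$

Suppose now that $h\in\mathcal K^{t/\kappa}$. Then $h=\mathcal T^*w$, where $w=\mathcal Tf\ne0$ and $f\in\mathcal K^{t/\kappa-2}=H^{t-2\kappa}$. Pick $i$ with $w_i\ne0$ and set $y=\mathcal TP_{<l'}f$. The link condition gives $\|w-y\|\lesssim2^{-l'(t-\kappa)}$, so $y\in\mathcal Y_{l,i}$ for large $l$. By (5),
$$\|P_l(h-\mathcal T^*y)\|\lesssim2^{-\kappa l-l'(t-\kappa)}=o(\delta_l).$$
This contradicts (11). ∎

### B.2 Proofs of Section 4

Since $p$ is bounded, $\mathbb E[h(X)^2\mid Z]\le\|p\|_\infty\|h\|^2$. Hence $\mathbb E[Y^2\mid Z]\lesssim1$ on $\mathcal P_s$.

**Proof of Theorem 3.** If $d_z<d_x$, Theorem 2(c) bounds the error away from zero, and the zero estimator has exponent $0$. So assume $d_z\ge d_x$.

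Take $c_i=\mathbf 1\{i\le d\}$ and $0<t<\bar s$. By (10), the squared risk is $\lesssim d^{-2t/d_x}+d^{1+2\kappa/d_x}/n$. Optimizing $d$ and letting $t\uparrow\bar s$ shows that the exponent is at least $\rho_{\rm spec}(s)$.

Conversely, fix $h_0\ne0$ and let $U$ be independent standard Gaussian, so that $\operatorname{Var}(Yu_i(Z))\ge1$. With $d_n=\#\{i:c_i\ge1/2\}$, the squared risk is at least
$$\frac14\|\Pi_{d_n}^\perp h_0\|^2+\frac1{4n}\sum_{i\le d_n}\sigma_i^{-2}.$$
Suppose this is $O(n^{-2\rho})$ with $0<\rho<1/2$. The second term forces $d_n\lesssim n^{(1-2\rho)d_x/(2\kappa+d_x)}$. Since $\|\Pi_d^\perp h_0\|$ is nonincreasing in $d$, the first term then gives, for all $d$,
$$\|\Pi_d^\perp h_0\|\lesssim\sigma_d^{\,r},\qquad\kappa r=\frac{\rho(2\kappa+d_x)}{1-2\rho}.$$
By (2) and Theorem 2, $\kappa r\le\min\{s(h_0),s_*\}$. This is equivalent to $\rho\le\rho_{\rm spec}(s(h_0))$. For the worst case, fix $h_0$ with $\|h_0\|_s\le1$ and $s(h_0)=s$. ∎

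**Proof of Theorem 4.**

*Upper bound.* Let $2s>d_x-d_z$. Put $k=\lceil ql\rceil+k_0$ and $G=Q_k\mathcal TP_{<l}$. Let $\psi(Z)$ be the vector of basis functions in block $k$, and define
$$\hat h=G^\dagger\,\hat{\mathbb E}_n[Y\psi(Z)].$$
By (6), $G$ is injective on $\mathcal R(P_{<l})$ and $\|G^\dagger\|\lesssim2^{k(\gamma-d_z/2)}$. Thus $\mathbb E\hat h=P_{<l}h_0+G^\dagger Q_k\mathcal TP_{\ge l}h_0$. By (4),
$$\|G^\dagger\|\,\|Q_k\mathcal TP_{\ge l}h_0\|\lesssim2^{-ls}+\sum_{m\ge l}2^{-\gamma(m-k)_++m(d_x/2-s)-kd_z/2}\lesssim l2^{-ls}. \tag{12}$$
For the last step, the definition of $q$ makes the summand at most $2^{-ls}$ at $m=l$ and at $m=k$. It is monotone between them and decays geometrically afterwards.

The variance is
$$\lesssim\frac{\|G^\dagger\|_{\rm HS}^2}{n}\lesssim\frac{2^{ld_x+k(2\gamma-d_z)}}{n}.$$
Choosing $2^{l(2s+d_x+q(2\gamma-d_z))}\asymp n$ gives risk $\lesssim n^{-\rho_{\rm opt}}\log n$.

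*Unknown $p$.* In the cases listed, $qd_z=d_x$. So $2^{kd_z}\asymp2^{ld_x}$ and $n\asymp2^{2ls+2k\gamma}$. Replace $G$ by $\hat G=\hat{\mathbb E}_n[\psi(Z)\varphi(X)^{\mathsf T}]$, where $\varphi$ lists the basis functions below scale $l$.

The summands have norms and matrix second moments $\lesssim2^{kd_z}$. The matrix Bernstein inequality [22] gives $\|\hat G-G\|=O_p((2^{kd_z}\log n/n)^{1/2})$. Hence
$$\|G^\dagger\|\,\|\hat G-G\|=O_p\big(2^{-ls}\sqrt{\log n}\big)=o_p(1).$$
With probability tending to one, $\hat G$ is injective and $\|\hat G^\dagger\|\le2\|G^\dagger\|$. On this event,
$$\hat h-P_{<l}h_0=\hat G^\dagger\,\hat{\mathbb E}_n\big[\psi(Z)(Y-P_{<l}h_0(X))\big].$$
The empirical vector has mean $Q_k\mathcal TP_{\ge l}h_0$ and total variance $\lesssim2^{kd_z}/n$. Together with (12), this gives the same rate in probability.

*A general lower bound.* We use the submodel of [8],
$$Y=\mathcal Th(Z)+\xi,\qquad\xi\sim\mathcal N(0,1)\text{ independent of }(X,Z). \tag{13}$$
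It satisfies (1) with $h_0=h$ and $\mathbb E[U^2\mid Z]\le1+\|p\|_\infty\|h\|^2$. It therefore lies in $\mathcal P_s$ when $\|h\|_s$ is below a small constant. The Kullback–Leibler divergence between the samples for $h$ and $h'$ is $n\|\mathcal T(h-h')\|^2/2$.

Suppose that for all large $l$ there is a subspace of dimension $M\asymp2^{ld_x}$ on which
$$\|f\|_s\lesssim2^{ls}\|f\|,\qquad\|\mathcal Tf\|\lesssim2^{-l\beta}\|f\|. \tag{14}$$
Take an orthonormal basis $(e_j)$ of it, the hypotheses $c2^{-ls}M^{-1/2}\sum_j\pm e_j$, and $2^{l(2s+d_x+2\beta)}\asymp n$. Neighboring hypotheses have bounded divergence. Assouad's lemma gives a minimax risk $\gtrsim n^{-s/(2s+d_x+2\beta)}$.

*Lower bound for $d_z\ge d_x$.* By (5), $\mathcal R(P_l)$ satisfies (14) with $\beta=\kappa$. This matches $q=1$.

*Lower bound for $d_z<d_x$.* Put $k=\lfloor ld_x/d_z\rfloor-k_1$. For a large constant $k_1$, the rank of $Q_{<k}$ is at most half that of $P_l$. So
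$$E=\{f\in\mathcal R(P_l):Q_{<k}\mathcal Tf=0\}$$
has dimension $\asymp2^{ld_x}$. For $f\in E$ and $m\ge k$, (4) gives
$$\|Q_m\mathcal Tf\|\lesssim2^{-m(\gamma-d_z/2)}\|f\|. \tag{15}$$
Hence $E$ satisfies (14) with $\beta=(d_x/d_z)(\gamma-d_z/2)$. This accounts for the second entry in $q$.

For the third entry, put $\Delta=(d_x-d_z)/2$, so that $\gamma-d_z/2=\kappa+\Delta$, and let $0<t<\Delta$. By Theorem 1(ii) at $-t$ and duality, $\mathcal T:H^t\to H^{t+\kappa}$ has a bounded right inverse $J$. For $f\in E$, put $g=J\mathcal Tf$. By (15),
$$\|g\|_t\lesssim2^{-k(\Delta-t)}\|f\|,$$
which is at most $\|f\|/2$ for large $l$. So $f-g$ is a nonzero null vector of $\mathcal T$ in $H^t$ whenever $f\neq0$. If $s<\Delta$, taking $t>s$ shows that $h_0$ is not identified in $\mathcal P_s$, and the exponent is $0$.

If $s\ge\Delta$, put $m=\lfloor ls/(s-t)\rfloor$ and $\tilde f=f-P_{<m}g$. The map $f\mapsto\tilde f$ is linear, and by (5),
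$$\|\tilde f\|\ge\tfrac12\|f\|,\qquad\|\tilde f\|_s\lesssim2^{ls}\|f\|,\qquad\|\mathcal T\tilde f\|=\|\mathcal TP_{\ge m}g\|\lesssim2^{-m(\kappa+t)}\|f\|.$$
The image of $E$ therefore satisfies (14) with $\beta=(\kappa+t)s/(s-t)$. Let $t\uparrow\Delta$. If $s>\Delta$, then $2\beta\to(2\gamma-d_z)\cdot2s/(2s+d_z-d_x)$, as required. If $s=\Delta$, then $\beta\to\infty$ and the exponent is $0$. ∎

### B.3 Proofs of Section 5

**Proof of Theorem 5.** We use the modulus of continuity, as in [11]. By Hilbert space duality,
$$\omega(\delta)^2:=\inf_{w\in L_2^0(Z)}\big\{\|\mu-\mathcal T^*w\|_{-s}^2+\delta^2\|w\|^2\big\}=\sup\big\{\langle\mu,f\rangle^2:\|f\|_s^2+\delta^{-2}\|\mathcal Tf\|^2\le1\big\}.$$
The estimator $\hat{\mathbb E}_n[Yw(Z)]$ has bias at most $\|\mu-\mathcal T^*w\|_{-s}$ and variance $\lesssim\|w\|^2/n$. Conversely, if $f$ is feasible at $\delta=n^{-1/2}$, the hypotheses $h=\pm cf$ in (13) have bounded divergence. Hence $R_n(\mu)\asymp\omega(n^{-1/2})$.

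*Parts (a) and (b).* If $\mu\in\mathcal R(\mathcal T^*)$, then $\omega(\delta)=O(\delta)$. Conversely, suppose $\omega(\delta)/\delta$ stays bounded along a sequence $\delta\to0$. The minimizers $w$ are then bounded, and any weak limit satisfies $\mathcal T^*w=\mu$. Both parts now follow from Theorem 2, since $\mathcal R(\mathcal T^*)=\mathcal R((\mathcal T^*\mathcal T)^{1/2})$.

*Part (c), upper bound.* Choose $l$ with $2^{-l(s+\kappa)}\asymp\delta$. Let $f$ be feasible and $0<t<s_*$. Splitting $\mathcal Tf$ at scale $l$, Theorem 1(i) and (5) give
$$\|f\|_{-t}\lesssim\|\mathcal Tf\|_{\kappa-t}\lesssim2^{l(\kappa-t)}\delta+2^{-lt}\|f\|.$$
Splitting $f$ at scale $l-l_0$ gives $\|f\|\le2^{(l-l_0)t}\|f\|_{-t}+2^{-(l-l_0)s}$. For a large constant $l_0$, the resulting multiple of $\|f\|_{-t}$ can be absorbed on the left. So $\|f\|_{-t}\lesssim2^{-l(s+t)}$, and
$$\omega(\delta)\lesssim\|\mu\|_t\,\delta^{(s+t)/(s+\kappa)}.$$

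*Part (c), lower bound.* Let $s_*<t<\min\{\kappa,s(\mu)\}$. By Theorem 1(ii), $\mu$ is at distance $c>0$ from $\mathcal R(\mathcal T^*)$ in $H^t$. Splitting at scale $l$ and using (5), every $w$ satisfies
$$c\le2^{l(s+t)}\|\mu-\mathcal T^*w\|_{-s}+\|P_{\ge l}\mu\|_t+C2^{l(t-\kappa)}\|w\|.$$
The middle term tends to zero, and $2^{l(t-\kappa)}\asymp2^{l(s+t)}\delta$. Hence $\omega(\delta)\gtrsim\delta^{(s+t)/(s+\kappa)}$ for small $\delta$. Letting $t\to s_*$ in both bounds gives the stated exponent. ∎
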